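\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{On the Exact Uniqueness Threshold of Water-Filling in Two-User Parallel Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the power allocation game of two transmitter-receiver pairs sharing $S$ parallel Gaussian channels. For $S=2$, Rose, Perlaza and Debbah showed that one quadratic inequality in the cross-to-direct gain ratios guarantees a unique Nash equilibrium (NE). We determine how far conditions on these ratios can go for every $S$. We give a function $R$ of the ratios such that the NE is unique for all noise levels if and only if $R<1$. The same inequality is necessary and sufficient for iterative water-filling to converge for all noise levels, starting points and update schedules. Two lower bounds follow. Any description of the region $R<1$ by polynomial inequalities in the ratios has degrees summing to at least $(S-2)2^S+2$, and this is attained. Deciding whether $R<1$ is coNP-complete, although $R$ has a fully polynomial approximation scheme. Finally, under i.i.d.\ Rayleigh fading, $R<1$ holds with probability $(\frac12-\frac18\ln 3+o(1))^S$, against $(\frac14+o(1))^S$ for the classical convergence condition.\\
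Keywords: Interference Channel, Nash Equilibrium, Iterative Water-Filling, Uniqueness, Lower Bounds.
\end{abstract}

\section{Introduction}\label{SecIntro}

We consider two links that share $S$ frequency bands and treat each other's signal as noise. Each transmitter spreads its power over the bands to maximize its own spectral efficiency. This is the power allocation (PA) game, and its best-response dynamics (BRD) is known as iterative water-filling. Let $a_s$ and $b_s$ be the ratios of the interfering to the direct power gain on channel $s$ at receivers $1$ and $2$. We ask which ratios guarantee a unique Nash equilibrium (NE), and which guarantee convergence of the BRD, whatever the noise levels are.

For $S=2$, Rose, Perlaza and Debbah \cite[Theorem 6]{Rose} showed that the NE is unique if
\begin{equation}\label{EqRose}
(a_1+a_2)(b_1+b_2)<4,
\end{equation}
and noted that the BRD then converges. They also described the noise-dependent cases of uniqueness outside \eqref{EqRose}. The case of a single shared band appears in \cite{Jorswieck}. The distinctive feature of \eqref{EqRose} is that it \emph{averages} the ratios over the channels.

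For general $S$, the standard conditions use the worst channel instead. Yu, Ginis and Cioffi \cite{Yu} obtained uniqueness and convergence under, among other conditions,
\begin{equation}\label{EqClassical}
M:=\max_s a_s\cdot\max_s b_s<1.
\end{equation}
Extensions to many users were given in \cite{LuoPang,Shum,Scutari08}. Uniqueness also follows from positive definiteness, which for two users reads $a_s+b_s<2$ for all $s$; see \cite[Theorem 1]{Scutari14} for a summary. These conditions are only sufficient, and neither recovers \eqref{EqRose}. In the other direction, Robinson's theorem \cite{Robinson} characterizes the affine variational inequalities that are uniquely solvable for all constant terms. Here it yields one determinant condition for each of the $(2^S-1)^2$ pairs of supports. It does not tell which of them are needed, and it says nothing about the BRD. To our knowledge, no exact convergence condition was available for $S\geq3$.

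Our results, all for two users, are the following. $(i)$ A single inequality $R<1$, which reduces to \eqref{EqRose} for $S=2$, is necessary and sufficient both for uniqueness at all noise levels and for convergence of every BRD at all noise levels. Whenever it fails, we construct a game with the given ratios and budgets that has two NE. Hence no condition on the ratios alone can improve on it. $(ii)$ The least possible sum of degrees in a polynomial description of the region $R<1$ is exactly $(S-2)2^S+2$. $(iii)$ Deciding whether $R<1$ is coNP-complete, but $R$ can be approximated within a factor $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. $(iv)$ We find the exponential rate at which the probability of $R<1$ decays under i.i.d.\ Rayleigh fading. We do not address the different problem of deciding uniqueness for one given set of noise levels.

Sec.~\ref{SecModel} and Sec.~\ref{SecGame} introduce the channel and the game. The threshold is established in Sec.~\ref{SecPA} and the lower bounds in Sec.~\ref{SecLower}. Sec.~\ref{SecFading} treats random channels, and Sec.~\ref{SecConclusions} concludes.

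\section{System Model}\label{SecModel}

Let $\mc{S}=\{1,\dots,S\}$, with $S\geq2$, be the set of channels. On channel $s$, let $h_{j,k}^{(s)}\neq0$ be the coefficient from transmitter $k$ to receiver $j$, and let $(\sigma_j^{(s)})^2>0$ be the noise power at receiver $j$. We define the \emph{ratios} and the \emph{noise levels} by
\begin{align*}
a_s&=\frac{|h_{1,2}^{(s)}|^2}{|h_{1,1}^{(s)}|^2}, &
b_s&=\frac{|h_{2,1}^{(s)}|^2}{|h_{2,2}^{(s)}|^2},\\
n_s&=\frac{(\sigma_1^{(s)})^2}{|h_{1,1}^{(s)}|^2}, &
m_s&=\frac{(\sigma_2^{(s)})^2}{|h_{2,2}^{(s)}|^2}.
\end{align*}
In \cite{Rose}, $a_s$ and $b_s$ are written $\rho_1^{(s)}$ and $\rho_2^{(s)}$. With the ratios and the noise powers fixed, every pair $n,m\in(0,\infty)^S$ arises from some choice of direct gains. Thus, ``for all noise levels'' may also be read as ``for all direct gains''.

If the transmitters use the power vectors $p$ and $q$, their spectral efficiencies are
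\begin{align*}
u_1(p,q)&=\sum_{s\in\mc{S}}\log_2\Big(1+\frac{p_s}{n_s+a_sq_s}\Big),\\
u_2(p,q)&=\sum_{s\in\mc{S}}\log_2\Big(1+\frac{q_s}{m_s+b_sp_s}\Big).
\end{align*}
We put $A=\diag(a)$ and $B=\diag(b)$, and use the norms $\|y\|_A^2=\sum_sa_sy_s^2$ and $\|x\|_B^2=\sum_sb_sx_s^2$. For matrices, $\|\cdot\|$ is the spectral norm. For real $x$, we write $x^{\pm}=\max(\pm x,0)$.

\section{Normal-Form Game Formulation}\label{SecGame}

Transmitter $k$ has a budget $P_k>0$, which any best response exhausts. The PA game is therefore $\mc{G}=(\{1,2\},(\mc{P}_k)_k,(u_k)_k)$, with
\[
\mc{P}_k=\Big\{x\in[0,\infty)^S:\ \sum_sx_s=P_k\Big\}.
\]
Each utility is strictly concave in the player's own action, so the best responses $\BR_1(q)$ and $\BR_2(p)$ are unique. By the optimality conditions, $p\in\mc{P}_1$ equals $\BR_1(q)$ if and only if there is a \emph{water level} $\Lambda$ such that, for all $s$,
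\begin{equation}\label{EqWF}
n_s+p_s+a_sq_s\geq\Lambda,\ \text{ with equality if }p_s>0.
\end{equation}
The symmetric statement holds for player $2$.

\begin{definition}[Nash Equilibrium]
A profile $(p,q)$ is an NE if $p=\BR_1(q)$ and $q=\BR_2(p)$.
\end{definition}

\begin{definition}[Best-Response Dynamics]
A BRD is a sequence of profiles with an arbitrary starting point. At each step, one or both players move to their best response to the current action of the other, and each player does so infinitely often. The BRD is \emph{simultaneous} if both update at every step.
\end{definition}

For a nonempty $C\subseteq\mc{S}$, let $\Pi_C$ be the orthogonal projection of $\mathbb{R}^S$ onto the vectors that vanish outside $C$ and sum to zero. Thus $(\Pi_Cv)_s=v_s-\bar v_C$ for $s\in C$, where $\bar v_C$ is the mean of $v$ over $C$.

\begin{definition}[Interference Radius]
For nonempty $C\subseteq\mc{S}$, let
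\begin{gather*}
T_C=B^{1/2}\Pi_CA^{1/2},\qquad r_C=\|T_C\|^2,\\
\Delta_C=\det(I-\Pi_CA\Pi_CB).
\end{gather*}
The interference radius is $R=R(a,b)=\max_Cr_C$.
\end{definition}

The matrix $\Pi_CA\Pi_CB$ is similar to $T_CT_C^{\top}$. Its eigenvalues are thus the squared singular values of $T_C$, and $r_C$ is the largest of them. A singleton has $r_C=0$, and a pair has
\begin{equation}\label{EqPair}
r_{\{s,t\}}=\tfrac14(a_s+a_t)(b_s+b_t).
\end{equation}
Moreover, $r_C$ is homogeneous of degree one in $a$ and in $b$. It is nondecreasing in each ratio, since lowering a ratio multiplies $T_C$ by a diagonal contraction.

\section{The Power Allocation Game}\label{SecPA}

In this section, we show that $R=1$ is the threshold for both uniqueness and convergence.

\subsection{Uniqueness of the NE}

\begin{theorem}[Exact Threshold]\label{ThMain}
Fix positive ratios $a,b$ and budgets $P_1,P_2$. The following are equivalent.
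\begin{enumerate}
\item[(a)] For all noise levels, $\mc{G}$ has a unique NE.
\item[(b)] For all noise levels, every BRD converges.
\item[(c)] $R<1$.
\item[(d)] $\Delta_C>0$ for every $C\subseteq\mc{S}$ with $|C|\geq2$.
\end{enumerate}
If they hold and $(p^*,q^*)$ is the NE, then the error $\max(\|p-p^*\|_B,\|q-q^*\|_A)$ of a BRD is multiplied by at most $\sqrt R$ over any interval in which both players update.
\end{theorem}

The proof has three steps. The first rests on measuring each player's power with the ratios of the \emph{other} receiver. In these norms, the linear pieces of the two best responses are transposes of each other, and so no slack arises when their norms are multiplied. The treatment of water-filling as a piecewise affine map follows \cite{Shum}.

\emph{Step 1: (c) implies (a) and (b).} For $q\in\mc{P}_2$, let $v=n+Aq$ and $\Lambda_C=\bar v_C+P_1/|C|$. Let $\mc{Q}_C$ be the closed polyhedron of those $q$ for which $v_s\leq\Lambda_C$ on $C$ and $v_s\geq\Lambda_C$ outside $C$. By \eqref{EqWF}, these polyhedra cover $\mc{P}_2$, and on $\mc{Q}_C$,
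\begin{equation}\label{EqAffine}
\BR_1(q)=\frac{P_1}{|C|}\mathbf{1}_C-\Pi_C(n+Aq).
\end{equation}
Cut the segment from $q$ to $q'$ into finitely many pieces, each inside one $\mc{Q}_C$. If $q$ changes by $y$ along such a piece, the best response changes by $x=-\Pi_CAy$. Then $B^{1/2}x=-T_CA^{1/2}y$, and so $\|x\|_B\leq\sqrt R\,\|y\|_A$. The lengths of the pieces add up to that of the segment, which gives
\begin{equation}\label{EqLip1}
\|\BR_1(q)-\BR_1(q')\|_B\leq\sqrt R\,\|q-q'\|_A.
\end{equation}
For player $2$, the same argument involves $A^{1/2}\Pi_CB^{1/2}=T_C^{\top}$. Hence,
\begin{equation}\label{EqLip2}
\|\BR_2(p)-\BR_2(p')\|_A\leq\sqrt R\,\|p-p'\|_B.
\end{equation}
If $R<1$, the map $(p,q)\mapsto(\BR_1(q),\BR_2(p))$ is a contraction for the norm $\max(\|p\|_B,\|q\|_A)$, and it has a unique fixed point. After an update, the updating player's error is at most $\sqrt R$ times the previous error of the profile. The error of the profile therefore never increases, and it has shrunk by the factor $\sqrt R$ once both players have updated.

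\emph{Step 2: (c) is equivalent to (d).} If $R<1$, all eigenvalues of $\Pi_CA\Pi_CB$ lie in $[0,1)$, so $\Delta_C>0$. If $R\geq1$, take an inclusion-minimal $C$ with $r_C\geq1$. Then $|C|\geq2$. Fix $t\in C$ and put $C'=C\setminus\{t\}$. The matrix $\Pi_C-\Pi_{C'}$ has rank one, so $T_C$ and $T_{C'}$ agree on a hyperplane. By the min-max principle, the second singular value of $T_C$ is at most $\|T_{C'}\|<1$. Thus $\Pi_CA\Pi_CB$ has exactly one eigenvalue in $[1,\infty)$, counted with multiplicity, and $\Delta_C\leq0$.

\emph{Step 3: each of (a) and (b) implies (c).} This follows from Theorem~\ref{ThMult} below. \done

The rate in Theorem~\ref{ThMain} is the best one valid for all noise levels. Take $C$ with $r_C=R$. Choose the noise so that the uniform allocations on $C$ form an NE, with all other channels strictly above the water levels. Near this NE, $\BR_1\circ\BR_2$ has linear part $\Pi_CA\Pi_CB$, which has the eigenvalue $R$.

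\subsection{Multiplicity of the NE}

\begin{theorem}[Two NE when $R\geq1$]\label{ThMult}
Fix any budgets. If $R(a,b)\geq1$, there are noise levels for which $\mc{G}$ has at least two NE and the simultaneous BRD has a cycle of period two. For Lebesgue-almost every such $(a,b)$, there are at least two NE on a nonempty open set of noise levels.
\end{theorem}

We first find the difference between the two NE, and then fit the noise to it. The second part adapts the sign-reversal argument of linear complementarity theory \cite{Cottle}.

Take $C$, $t$ and $C'$ as in Step 2, and let $\Pi_\tau=(1-\tau)\Pi_{C'}+\tau\Pi_C$. The norm of $T_\tau=B^{1/2}\Pi_\tau A^{1/2}$ is below $1$ at $\tau=0$ and at least $1$ at $\tau=1$. Fix $\tau\in(0,1]$ at which it equals $1$. There are unit vectors $\xi,\eta$ with $T_\tau\eta=-\xi$ and $T_\tau^{\top}\xi=-\eta$. The nonzero vectors $x=B^{-1/2}\xi$ and $y=A^{-1/2}\eta$ then satisfy
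\begin{equation}\label{EqXY}
x=-\Pi_\tau Ay,\qquad y=-\Pi_\tau Bx.
\end{equation}
In particular, they vanish outside $C$ and sum to zero. We multiply both by the same small positive number, which preserves \eqref{EqXY}.

Put $v=Ay$, $\lambda=(1-\tau)\bar v_{C'}+\tau\bar v_C$ and $d=v_t-\bar v_{C'}$. Since $\bar v_C=\bar v_{C'}+d/|C|$, the first equation in \eqref{EqXY} gives
\begin{gather}
x_s+a_sy_s=\lambda\quad\text{for }s\in C',\label{EqShift}\\
x_t=-\tau\frac{|C'|}{|C|}\,d,\qquad
\delta:=x_t+a_ty_t-\lambda=(1-\tau)d.\label{EqSign}
\end{gather}
Hence $x_t\delta\leq0$, and $x_t=0$ implies $\delta=0$.

Let $p_t=x_t^-$ if $x_t\neq0$, and $p_t=P_1/|C|$ otherwise. Spread the remaining power $P_1-p_t$ evenly over $C'$, and put $p'=p+x$. Since $x$ is small, $p$ and $p'$ belong to $\mc{P}_1$ and are positive on $C'$. Define $q$ and $q'=q+y$ in the same way from $y$ and $P_2$. Now set
\[
n_s=\begin{cases}
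\Lambda-p_s-a_sq_s, & s\in C',\\
\Lambda-p_t-a_tq_t+\delta^-, & s=t,\\
\Lambda+|\lambda|+1, & s\notin C,
\end{cases}
\]
with $\Lambda$ so large that every $n_s$ is positive.

At $(p,q)$, the left side of \eqref{EqWF} equals $\Lambda$ on $C'$ and $\Lambda+\delta^-$ at $t$, and it exceeds $\Lambda$ outside $C$. If $p_t>0$, then $x_t\leq0$, so $\delta^-=0$ by \eqref{EqSign}. Thus $p=\BR_1(q)$. At $(p',q')$, by \eqref{EqShift} and \eqref{EqSign}, the left side equals $\Lambda+\lambda$ on $C'$ and $\Lambda+\lambda+\delta^+$ at $t$, and it exceeds $\Lambda+\lambda$ outside $C$. If $p'_t>0$, then $x_t\geq0$, so $\delta^+=0$. Thus $p'=\BR_1(q')$.

The second equation in \eqref{EqXY} gives, by the same construction, noise levels $m$ with $q=\BR_2(p)$ and $q'=\BR_2(p')$. Hence $(p,q)$ and $(p',q')$ are distinct NE, and the simultaneous BRD started at $(p,q')$ alternates between $(p,q')$ and $(p',q)$.

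For the last claim, assume that $\det(I-\Pi_UA\Pi_VB)\neq0$ for all nonempty $U,V\subseteq\mc{S}$. This excludes a null set of ratios, because each determinant is a polynomial equal to $1$ at the origin. Then $r_C\neq1$, so $\tau<1$, and $x_t\neq0$ implies $\delta\neq0$. In both NE, every channel unused by a player therefore lies strictly above that player's water level. An NE with supports $U,V$ solves the linear system formed by \eqref{EqAffine} for $U$ and its analogue for $V$, and this system is nonsingular by assumption. Its solution depends continuously on $(n,m)$, and the strict inequalities persist. Both NE thus survive every small change of the noise levels. \done

\subsection{Comparison with Earlier Conditions}

When no channel is strongly coupled on its own, the threshold keeps the averaged form of \eqref{EqRose}.

\begin{corollary}[Weighted Averages]\label{CorMeans}
Assume that $a_sb_s<1$ for all $s$, and let $w_s=1/(1-a_sb_s)$. Then $R<1$ if and only if, for every $C$ with $|C|\geq2$,
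\begin{equation}\label{EqMeans}
\Big(\sum_{s\in C}w_sa_s\Big)\Big(\sum_{s\in C}w_sb_s\Big)<\Big(\sum_{s\in C}w_s\Big)^2.
\end{equation}
\end{corollary}

To see this, restrict all matrices to the $c=|C|$ coordinates of $C$. Let $G=\left(\begin{smallmatrix}I&A\\B&I\end{smallmatrix}\right)$, and let $E=\left(\begin{smallmatrix}\mathbf1&0\\0&\mathbf1\end{smallmatrix}\right)$ be of size $2c\times2$. Since $E^{\top}E=cI$, the matrix determinant lemma gives
\begin{align*}
\Delta_C&=\det\big(G-c^{-1}EE^{\top}(G-I)\big)\\
&=\det G\cdot\det\big(c^{-1}E^{\top}G^{-1}E\big).
\end{align*}
Here $\det G=\prod_{s\in C}(1-a_sb_s)>0$, and $\det(E^{\top}G^{-1}E)$ is the right side of \eqref{EqMeans} minus the left side. Theorem~\ref{ThMain} gives the claim. \done

The next lemma underlies the remaining results. It shows that, on the line $a_s+b_s=2$, the threshold encodes a subset-sum problem.

\begin{lemma}[The Critical Line]\label{LemLine}
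If $a_s+b_s\leq2$ for all $s$, then $R\leq1$. If all these inequalities are strict, then $R<1$. If
\begin{equation}\label{EqLine}
a_s=1-\frac1{z_s},\quad b_s=1+\frac1{z_s},\quad |z_s|>1,
\end{equation}
for all $s$, then a nonempty $C$ has $r_C=1$ if and only if $\sum_{s\in C}z_s=0$.
\end{lemma}

For the proof, note that $r_C$ is the maximum of $\|x\|_B^2/\|y\|_A^2$ over $y\neq0$, where $x=-\Pi_CAy$. Since $\Pi_C$ is an orthogonal projection, $\sum_sx_s^2=-\sum_sa_sx_sy_s$. It follows that
\[
\|y\|_A^2-\|x\|_B^2=\|x+y\|_A^2+\sum_s(2-a_s-b_s)x_s^2.
\]
This proves the first two claims. Under \eqref{EqLine}, it shows that $r_C=1$ if and only if $y=\Pi_CAy$ for some $y\neq0$. This equation says that $y$ vanishes outside $C$, sums to zero, and makes $(1-a_s)y_s=y_s/z_s$ constant on $C$. A nonzero such $y$ exists exactly when $\sum_{s\in C}z_s=0$. \done

\begin{corollary}[The Largest Possible Gain]\label{CorFour}
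With $M$ as in \eqref{EqClassical}, we have $M/4<R\leq M$. Both constants are optimal for every $S\geq2$.
\end{corollary}

The upper bound follows from $\|\Pi_C\|\leq1$, and it is attained when $a$ and $b$ are constant. The lower bound is \eqref{EqPair} for a pair of channels that contains both maxima. For its optimality, take $a_1=b_2=2-2\varepsilon$ and all other ratios equal to $\varepsilon$. Then $R<1$ by Lemma~\ref{LemLine}, while $M\to4$ as $\varepsilon\to0$. \done

Since $R(\theta a,b/\theta)=R(a,b)$, Lemma~\ref{LemLine} shows that every BRD converges if some $\theta>0$ satisfies $\theta a_s+b_s/\theta<2$ for all $s$. This scaled positive definiteness is still not necessary. For $z=(2,2,-3)$ in \eqref{EqLine}, we have $R<1$ and $M=2$, while channel $1$ would need $\theta>1$ and channel $3$ would need $\theta<1$. Nor is it enough to impose \eqref{EqRose} on all pairs of channels: for $z=(2,2,-4)$, every pair passes, but $R=1$.

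\section{Lower Bounds on Uniqueness Conditions}\label{SecLower}

Theorem~\ref{ThMain} describes the region
\[
\mc{U}=\{(a,b)\in(0,\infty)^{2S}:R(a,b)<1\}
\]
by $2^S-S-1$ polynomial inequalities. We now ask whether a short formula such as \eqref{EqRose}, or a fast algorithm, could replace them.

\subsection{Size of an Exact Condition}

We say that nonzero real polynomials $f_1,\dots,f_J$ in $(a,b)$ \emph{describe} $\mc{U}$ on an open set if, on that set, their signs determine membership in $\mc{U}$. This allows any Boolean combination of equations and inequalities.

\begin{theorem}[Degree Lower Bound]\label{ThDegree}
Let $0<\varepsilon<1$. If $f_1,\dots,f_J$ describe $\mc{U}$ on the box $(1-\varepsilon,1+\varepsilon)^{2S}$, then
\[
\sum_{j=1}^J\deg f_j\geq(S-2)2^S+2.
\]
The polynomials $\Delta_C$ with $|C|\geq2$ attain this bound, and they describe $\mc{U}$ on all of $(0,\infty)^{2S}$.
\end{theorem}

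We prove that each $\Delta_C$ is irreducible and divides $F=f_1\cdots f_J$. Fix $C$ with $c=|C|\geq2$.

\emph{Step 1: degree and irreducibility.} Let $\tilde A$ and $\tilde B$ be the restrictions of $\Pi_CA$ and $\Pi_CB$ to the range of $\Pi_C$, which has dimension $c-1$. Then $\Delta_C=\det(I-\tilde A\tilde B)$ involves only the variables indexed by $C$. Its top homogeneous part is $\pm\det\tilde A\det\tilde B\not\equiv0$, so its degree is $2(c-1)$. Each variable enters through a rank-one matrix, so $\Delta_C$ has degree at most one in each variable. Its lowest terms are
\begin{equation}\label{EqLowest}
\Delta_C=1-\sum_{s,t\in C}(\Pi_C)_{st}^2\,a_sb_t+(\text{degree}\geq4),
\end{equation}
and $(\Pi_C)_{st}\neq0$ for all $s,t\in C$.

Suppose that $\Delta_C=fg$, with $f(0)=g(0)=1$. Then $f$ and $g$ involve disjoint sets of variables. Their linear parts sum to zero, so both vanish. The quadratic part of $\Delta_C$ is therefore the sum of those of $f$ and $g$. By \eqref{EqLowest}, $a_s$ and $b_t$ belong to the same factor for all $s,t\in C$. One factor thus contains every variable, and the other is constant.

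\emph{Step 2: a point at which only $C$ is critical.} Fix $t\in C$ and $N>1/\varepsilon$. In \eqref{EqLine}, take $z_t=-N(c-1)$, $z_s=N$ on $C\setminus\{t\}$, and $z_s=NS$ outside $C$. This defines a point $\omega$ of the box. The only nonempty set on which $z$ sums to zero is $C$. By Lemma~\ref{LemLine}, at $\omega$ we have $r_C=1$ and $r_U<1$ for all $U\neq C$. By Theorem~\ref{ThMain}, $\mc{U}$ coincides with $\{\Delta_C>0\}$ near $\omega$.

Step 2 of the proof of Theorem~\ref{ThMain} shows that the eigenvalue $1$ of $\Pi_CA\Pi_CB$ is simple at $\omega$. Hence $\tau\mapsto\Delta_C(\tau a,b)$ has a simple zero at $\tau=1$, and $\partial\Delta_C/\partial a_s\neq0$ at $\omega$ for some $s\in C$.

\emph{Step 3: divisibility.} Write $\Delta_C=\alpha a_s+\beta$, where $\alpha$ and $\beta$ do not involve $a_s$, and $\alpha(\omega)\neq0$. Near $\omega$, every point of the graph $a_s=-\beta/\alpha$ is a boundary point of $\mc{U}$. The polynomial $F$ vanishes at such points, since otherwise all the signs of the $f_j$ would be locally constant.

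Division with respect to $a_s$ gives $\alpha^kF=Q\Delta_C+H$ for some $k\geq0$ and polynomials $Q,H$, where $H$ does not involve $a_s$. Then $H$ vanishes on an open set of the remaining variables, so $H\equiv0$. The irreducible polynomial $\Delta_C$ does not divide $\alpha$, and so it divides $F$.

Different sets $C$ give non-proportional polynomials, because they involve different variables. Their product therefore divides $F$, and
\[
\deg F\geq\sum_{c=2}^S\binom Sc\,2(c-1)=(S-2)2^S+2.
\]
The last claim follows from Step 1 and Theorem~\ref{ThMain}. \done

For $S=2$ the bound equals $2$, which is the degree of \eqref{EqRose}. For $S=3,4,5$ it equals $10$, $34$ and $98$.

\subsection{Complexity of an Exact Test}

Recognizing general P-matrices is coNP-complete \cite{Coxson}. That result does not apply to our game, where the channels interact only through two budget constraints. These two constraints are nevertheless enough for hardness.

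\begin{theorem}[Hardness]\label{ThHard}
Given positive rational ratios $a,b$ in binary, it is coNP-complete to decide whether $\mc{G}$ has a unique NE for all noise levels. The same holds for convergence of every BRD for all noise levels. For each fixed $\varepsilon\in(0,1)$, hardness persists on inputs with $R\neq1$, all ratios in $[1-\varepsilon,1+\varepsilon]$, and $a_sb_s<1$ for all $s$.
\end{theorem}

By Theorem~\ref{ThMain}, both questions ask whether $R<1$. A set $C$ with $\Delta_C\leq0$ certifies a negative answer, so the problem is in coNP.

For hardness, we use the NP-complete subset-sum problem \cite{Karp}: given positive integers $v_1,\dots,v_{S-1}$ and $V$, decide whether some subset of the $v_s$ sums to $V$. Let $N=\lceil3/\varepsilon\rceil$, and use \eqref{EqLine} with $z_s=Nv_s$ for $s<S$ and $z_S=-NV$. By Lemma~\ref{LemLine}, $R=1$ if such a subset exists, and $R<1$ otherwise.

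It remains to move away from $R=1$. All entries of all the matrices $\Pi_CA\Pi_CB$ are integer multiples of $1/D$, where $D=(S!)^2\prod_sz_s^2$. Let $\gamma=D^{-S}$, which has polynomial length. If $R<1$, then $1-r_C\geq\Delta_C\geq\gamma$ for all $C$. Now multiply $a$ by $1+\gamma$. The new radius is $1+\gamma$ if a subset exists, and at most $1-\gamma^2$ otherwise. Since $\gamma\leq z_s^{-2}$, we still have $a_sb_s=(1+\gamma)(1-z_s^{-2})<1$. All ratios lie between $1-1/N$ and $(1+1/N)^2$, and hence in $[1-\varepsilon,1+\varepsilon]$. \done

\subsection{Approximation of the Threshold}

The hardness is confined to ratios very close to the threshold.

\begin{theorem}[Approximation Scheme]\label{ThFPTAS}
Given positive rational ratios and a rational $\varepsilon\in(0,1)$, one can compute $\hat R$ with $(1-\varepsilon)R\leq\hat R\leq R$ in time polynomial in the input size and $1/\varepsilon$.
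\end{theorem}

The proof uses rounding and dynamic programming, as for the knapsack problem \cite{Ibarra}. By homogeneity, assume that $\max_sa_s=\max_sb_s=1$, so that $1/4<R\leq1$. By definition, $R$ is the maximum of
\begin{equation}\label{EqProgram}
\sum_{s\in C}b_s(v_s-\bar v_C)^2\quad\text{subject to}\quad\sum_{s\in C}\frac{v_s^2}{a_s}\leq1,
\end{equation}
over nonempty $C$ and $v\in\mathbb{R}^C$. Feasibility implies $|v_s|\leq1$.

Let $N=\lceil12S/\varepsilon\rceil$, and round an optimal $v$ towards zero to multiples of $1/N$. This preserves feasibility. It changes the square root of the objective by at most $\sqrt S/N$, so the objective drops by at most $2\sqrt S/N$. Rounding each term of the objective down to a multiple of $1/N$ loses at most $S/N$ more. The optimum $\hat R$ of the rounded problem therefore satisfies $R\geq\hat R\geq R-3S/N\geq(1-\varepsilon)R$.

To compute $\hat R$, enumerate the polynomially many values of $|C|$ and $\sum_{s\in C}v_s$. They fix $\bar v_C$. Process the channels in order, either skipping channel $s$ or choosing one of the $2N+1$ values of $v_s$. A state records the number of chosen channels, the sum of their $v_s$, and the sum of their rounded objective terms. For each of the polynomially many states, store the least attainable value of $\sum v_s^2/a_s$. Keep the final states that match the enumerated values and store a value of at most $1$. The largest objective among them, over the whole enumeration, is $\hat R$. \done

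\section{Rayleigh Fading}\label{SecFading}

Let the coefficients $h_{j,k}^{(s)}$ be independent standard complex Gaussian variables, as in \cite{Rose}. The $2S$ ratios are then independent, with distribution function $x/(1+x)$. The variables $a_s/(1+a_s)$ and $1/(1+b_s)$ are uniform on $[0,1]$, and \eqref{EqClassical} says that all of the former lie below all of the latter. Hence,
\[
\Pr(M<1)=\binom{2S}{S}^{-1}=\big(\tfrac14+o(1)\big)^S.
\]
By Theorem~\ref{ThMain}, the best valid test that reads only the ratios certifies uniqueness with probability $\Pr(R<1)$. The NE may of course be unique in realizations that no such test certifies.

\begin{theorem}[Probability of the Exact Condition]\label{ThFading}
Under i.i.d.\ Rayleigh fading,
\[
\lim_{S\to\infty}\Pr(R<1)^{1/S}=\frac12-\frac{\ln3}{8}=0.3626\ldots
\]
\end{theorem}

The lower bound follows from Lemma~\ref{LemLine} and independence, because
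\[
\Pr(a_1+b_1<2)=\int_0^2\frac{2-x}{3-x}\,\frac{dx}{(1+x)^2}=\frac12-\frac{\ln3}{8}.
\]
For the upper bound, fix an integer $N\geq2$, put $\kappa=1+6/N$, and let $S>4N^3+2$.

\emph{Step 1: if $R<1$, almost all channels lie below one line.} Let $a_i$ and $b_j$ be the largest ratios of the two receivers, and put $\theta_0=\sqrt{b_j/a_i}$. By Corollary~\ref{CorFour}, the points $(\theta_0a_s,b_s/\theta_0)$ lie in $[0,2)^2$, and this rescaling leaves $R$ unchanged. Divide $[0,2)^2$ into $4N^2$ squares of side $1/N$. Call a square \emph{heavy} if it contains at least $N$ points. At most $4N^3$ points lie outside the heavy squares.

Let $\nu,\nu'$ be the lower left corners of two heavy squares, possibly equal, and let $1\leq k<N$. Form a set $C$ from $k$ channels of the first square and $N-k$ other channels of the second. Lower their rescaled ratios to $\nu$ and $\nu'$, which does not increase $r_C$. The vector equal to $N-k$ on the first group and $-k$ on the second is then an eigenvector of both $\Pi_CA$ and $\Pi_CB$. The two eigenvalues are the coordinates of $((N-k)\nu+k\nu')/N$. Their product is at most $R$, and hence less than $1$.

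On $[0,2]^2$, the product $xy$ is $2$-Lipschitz in each coordinate. Every point of the segment $[\nu,\nu']$ is within $2/N$, in each coordinate, of one of the points just considered. So $xy\leq1+8/N$ on the segment. The same bound holds on the convex hull of the corners, since each point of the hull is dominated coordinatewise by a point on such a segment. On the closed convex hull $\mc{H}$ of the heavy squares, we thus have $xy\leq1+12/N<\kappa^2$.

Let $(x_0,y_0)$ maximize $xy$ on $\mc{H}$, and put $\theta_1=\sqrt{y_0/x_0}$. The first-order optimality condition gives $\theta_1x+y/\theta_1\leq2\sqrt{x_0y_0}<2\kappa$ on $\mc{H}$. With $\theta=\theta_0\theta_1$, all but at most $4N^3$ channels therefore satisfy
\begin{equation}\label{EqTilt}
\theta a_s+b_s/\theta<2\kappa.
\end{equation}
Here $\theta_0$ depends only on channels $i$ and $j$, and $\theta_1$ only on the set of heavy squares.

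\emph{Step 2: the most likely line has $\theta=1$.} The variables $\ln a_s$ and $\ln b_s$ have the logistic density, which is log-concave. The set $\{(u,v,t):e^{u+t}+e^{v-t}<2\kappa\}$ is convex. By Pr\'ekopa's theorem \cite{Prekopa}, marginals of log-concave functions are log-concave. For deterministic $\theta$, the probability of \eqref{EqTilt} is thus log-concave in $t=\ln\theta$. It is even in $t$ by symmetry, so its maximum is $\phi_N=\Pr(a_1+b_1<2\kappa)$.

\emph{Step 3: union bound.} Fix $i$, $j$, a candidate set of heavy squares, and a set of $4N^3+2$ exceptional channels that includes $i$ and $j$. Conditionally on the exceptional channels, $\theta$ is fixed and the other channels are independent. Summing over all these choices gives
\[
\Pr(R<1)\leq2^{4N^2}S^{4N^3+4}\,\phi_N^{\,S-4N^3-2}.
\]
Hence $\limsup_S\Pr(R<1)^{1/S}\leq\phi_N$, and $\phi_N\to\Pr(a_1+b_1<2)$ as $N\to\infty$. \done

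\section{Conclusions}\label{SecConclusions}

For two users, we extended the averaged uniqueness condition of \cite{Rose} to any number of channels. The inequality $R<1$ is necessary and sufficient for uniqueness of the NE at all noise levels, and for convergence of every BRD at all noise levels. The simplicity of the two-channel formula does not carry over. An exact polynomial condition needs degrees summing to $(S-2)2^S+2$, and an exact test is coNP-complete, although the threshold can be approximated efficiently. With three users, iterative water-filling can diverge even when the NE is unique \cite{Leshem}, and our argument does not give an exact convergence threshold for that case.

\end{document}
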